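# A Sharp Bound on Revenue Regret for Direct Mechanisms with Regret-Minimizing Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyafil and Boutilier proposed a form of mechanism design in which there is no probabilistic prior and both the agents and the designer minimize maximum regret. We determine how much revenue their framework can guarantee. Consider any quasi-linear environment with at least two agents, private values in $[0,1]$, a null outcome, and a product of sufficiently rich type spaces. We construct a direct, ex post rational mechanism in which truth-telling is a minimax-regret equilibrium and total revenue is always within $6-4\sqrt2+\varepsilon\approx0.343$ of the full surplus. The number of agents does not enter the bound. With dominant strategies, by comparison, selling a digital good to $n$ agents incurs regret $n/e$. We prove that the constant is optimal for direct mechanisms as $n$ grows, and find how it changes when subsidies are capped. For a single item with at least two bidders and values ranging over $[0,1]$, we show that the optimal regret of direct mechanisms lies between $0.095$ and $0.172$, against $1/e$ with dominant strategies.

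## 1 Introduction

A designer of trading protocols often knows the range of the participants' valuations but not their distribution, and the participants may know no more about one another. Hyafil and Boutilier [6] model this situation as a game with *strict type uncertainty*. In their *minimax-regret equilibrium*, each agent minimizes its worst-case regret over the types of the others. They then formulate an optimization problem: among ex post rational mechanisms in which truth-telling is such an equilibrium, find one that minimizes the designer's own maximum regret. For the revenue objective, they report numerical solutions with two agents and up to five types each.

The designer's side of this problem is now well understood for classical agents. With one buyer whose value lies in $[0,1]$, the minimax revenue regret is $1/e$ [1]. With several bidders and additively valued goods it is $1/e$ per good, for dominant strategies [7] and also for Bayes-Nash equilibria of general mechanisms [12]. These results leave open what happens when the agents also minimize regret. We know of no better general guarantee for that case, and of no lower bound.

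In this paper, we show that the answer is governed by the constant
$$r^*=6-4\sqrt2\approx0.3431 .$$
We assume quasi-linear private values in $[0,1]$, a null outcome and a product type space. As in [6], we consider direct, ex post rational mechanisms that have a truthful equilibrium.

* With $n\ge2$ agents and enough types of small value, total regret $r^*+\varepsilon$ is achievable (Theorem 1). This covers combinatorial auctions and costless public goods, and finite type spaces suffice.
* For a digital good with values ranging over $[0,1]$, every such mechanism has regret at least $r^*-1/(2\sqrt n)$. If no agent may be paid more than $\kappa$, where $0<\kappa\le r^*$, the sharp constant becomes $(1-\sqrt{\kappa/2})^2$ (Theorem 2 and Corollary 1).
* For a single item with $n\ge2$ and values ranging over $[0,1]$, the optimal regret lies between $(3-\sqrt5)/8$ and $3-2\sqrt2$ (Theorem 3). We do not close this gap.

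Since $r^*<1/e$, a seller loses less in total against many regret minimizers than it must lose against one buyer.

Section 2 gives the model and discusses earlier work. Section 3 constructs the mechanism, and Section 4 proves the matching lower bound. Section 5 treats single-item auctions, and Section 6 discusses limitations and open questions.

## 2 Background

### 2.1 Strict Mechanism Design Problems

An *environment* has $n\ge2$ agents and a finite outcome set $O$ containing a null outcome $\emptyset$. A type of agent $i$ is a valuation $\theta_i:O\to[0,1]$ with $\theta_i(\emptyset)=0$. Its *size* is $|\theta_i|=\max_o\theta_i(o)$. The set $\Theta_i$ of possible types contains the zero valuation, and every profile in $\Theta=\times_i\Theta_i$ is considered possible. We call the environment *scalable* if each $\Theta_i$ contains a nonzero type and is closed under multiplication by numbers in $[0,1]$.

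In the *digital good* environment, any set of agents can be served, and a type is the agent's value for being served. In the *single-item* environment, at most one agent can be served.

A *direct mechanism* assigns to each report profile a lottery $g$ over outcomes and payments $p_i$. If agent $i$ has type $\theta_i$ and reports $b$, while the others report $s\in\Theta_{-i}$, its payoff is
$$\pi_i(\theta_i,b,s)=\mathbf E_{o\sim g(b,s)}[\theta_i(o)]-p_i(b,s).$$
Write $U_i(\theta_i,s)=\pi_i(\theta_i,\theta_i,s)$ for the truthful payoff and $B_i(\theta_i,s)=\sup_b\pi_i(\theta_i,b,s)$ for the best payoff in hindsight. The mechanism is *ex post rational (EPR)* if $U_i\ge0$ everywhere.

**Definition 1** The *regret* of report $b$ at $s$ is $B_i(\theta_i,s)-\pi_i(\theta_i,b,s)$. The *max regret* of a lottery over reports is the supremum over $s$ of its expected regret. A mechanism is *incentive compatible (IC)* if, for every agent and type, no lottery over reports has smaller max regret than the truth.

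This is the incentive constraint of [6]. When $\Theta_i$ is infinite we use finitely supported lotteries. Our upper bound proofs apply unchanged to any lottery whose expected payoffs are defined.

### 2.2 Revenue Regret

Let $W(\theta)=\max_o\sum_i\theta_i(o)$ be the full surplus. The *revenue regret* of a mechanism is
$$\sup_{\theta\in\Theta}\Big[W(\theta)-\sum_i p_i(\theta)\Big].$$
The benchmark in [6] is the best revenue of an IC, EPR mechanism at $\theta$. Here that benchmark equals $W(\theta)$. EPR prevents earning more. To earn $W(\theta)$, offer an efficient outcome $o$ at prices $\theta_i(o)$, subject to unanimous acceptance.

For a digital good with values in $[0,1]$, the optimal revenue regret in dominant strategies is $n/e$. The upper bound applies [1] to each agent. For the lower bound, draw values independently from $[1/e,1]$ with $\Pr(v_i\ge v)=1/(ev)$. Each agent then has mean value $2/e$ and yields expected revenue at most $1/e$ [8, 12].

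### 2.3 Related Mechanisms

It has long been known that minimax-regret choices depend on options that are never chosen [3]. Saran [10] studies the consequences of such menu dependence for the revelation principle. Our construction exploits menu dependence inside a direct mechanism. There, every option is the truthful report of some type, so the designer's regret accounts for all of them. Renou and Schlag [9] study implementation under a different minimax-regret concept, in which agents doubt one another's rationality.

Our side payments depend on the reports of other agents, as do those of Crémer and McLean [4]. Their surplus extraction uses a correlated probabilistic prior and interim participation constraints. The idea of steering an agent's worst-case belief appears in work on maxmin agents, through dynamic [2] or ambiguous [5] mechanisms. Our lower bound uses an envelope inequality along worst-case beliefs, in the spirit of Wolitzky's condition for maxmin agents [11].

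## 3 Mechanisms with Constant Regret

In this section we modify the *pay-your-value rule*, which selects an efficient outcome and charges each agent its reported value for it. The modification affects only a thin set of profiles, but it makes the rule IC.

### 3.1 The Guarantee

Fix an integer $m\ge10$, and let $\delta=1/m$ and $w_c=c\delta$. A number $v$ has *level* $c\in\{0,\dots,m-1\}$ if $w_c\le v<w_{c+1}$. The number $1$ has level $m-1$. The level of a type is the level of its size. For each type, fix a *favorite outcome* at which its size is attained, and let $F_i$ be the set of favorite outcomes of agent $i$.

**Definition 2** An environment is *$m$-rich* if each agent $i$ has at least $3m^4|F_i|$ nonzero types at each of the levels $0$, $1$ and $4$.

A scalable environment is $m$-rich for all large $m$. The digital good with values $\{0,1/N,\dots,1\}$ is $m$-rich, for every $n$, once $N\ge4m^5$.

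**Theorem 1** *Let $r^*\le r\le1$ and $m\ge10$. Every $m$-rich environment with $n\ge2$ agents has an IC, EPR direct mechanism such that:*

1. *its revenue regret is at most $r+7\delta$;*
2. *every payment lies between $-2(1-\sqrt r)^2-\delta$ and $1$;*
3. *it collects the full surplus whenever at least two agents have size $\delta$ or more, or at least three have nonzero types.*

Intuitively, at certain profiles of the other agents, we let a few reports win a prize. An agent cannot tell which reports these are, and its largest regret comes from missing the prize. It then suffices to make the truth attractive at those profiles. The following lemma verifies incentives of this kind.

**Lemma 1** *Fix a type whose truthful report has regret at most $\rho\le2$ at every $s$. Let $s_1,\dots,s_Z$ be profiles and let $(Z-1)\gamma\ge2$. Suppose that every report either has regret at least $\rho$ at all of these profiles, or has regret at least $\rho+\gamma$ at all but one. Then the truth minimizes max regret.*

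*Proof:* Regrets are nonnegative, and $(Z-1)(\rho+\gamma)\ge Z\rho$. So every report, and hence every lottery, has average regret at least $\rho$ over $s_1,\dots,s_Z$. ∎

Both our upper and lower bounds use the convex function
$$D(v)=\big((\sqrt v-\sqrt r)^+\big)^2,\qquad D'(v)=\big(1-\sqrt{r/v}\big)^+,$$
with $D'(0)=0$. The AM-GM inequality and direct calculation give, for $v\ge0$ and $w>0$,
$$(1-r/w)^+(v-w)\le D(v),\tag{1}$$
$$2vD'(v)-D(v)=(v-r)^+.\tag{2}$$
For $r\le1$, the condition $r\ge r^*$ is equivalent to $2D(1)\le r$.

### 3.2 Menus

Let $\varphi$ be the piecewise-linear function on $[0,1]$ with
$$\varphi(w_c)=2D(w_c)+\delta^3c(c-1)/2,\qquad c=0,\dots,m.$$
Let $\ell_c$ be its affine piece at level $c$, with slope $y_c$. Since $D$ is convex, vanishes on $[0,\delta]$, and has $D'\le\sqrt2-1$ on $[0,1]$,
$$y_0=0,\qquad y_{c+1}\ge y_c+\delta^2,\qquad 2D'(w_c)\le y_c\le1-\delta^2 .$$
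Also $2D(w_c)\le\varphi(w_c)\le2D(w_c)+\delta/2$. Define
$$K=\varphi(1)\le r+\delta/2,\qquad a_t=(D(w_t)-2\delta)^+\le\varphi(w_t).$$

For each *target level* $t$ we define a menu. A report at level $c$ obtains its favorite outcome with the probability below, and $\emptyset$ otherwise. The price is paid in either event. The last column is the payoff of an agent who values that outcome at $v$.

| Case | Probability | Price | Payoff $H^t_c(v)$ |
|---|---|---|---|
| (a) $c=0$ | $0$ | $0$ | $0$ |
| (b) $1\le c\le t$, $\varphi(w_c)\ge a_t$ | $y_c$ | $y_cw_c-\varphi(w_c)+a_t$ | $\ell_c(v)-a_t$ |
| (c) $1\le c\le t$, $\varphi(w_c)<a_t$ | $(1-r/w_c)^+$ | $(w_c-r)^+-\delta$ | $(1-r/w_c)^+(v-w_c)+\delta$ |
| (d) $c>t$ | $1$ | $w_c-\varphi(w_c)+a_t$ | $v-w_c+\varphi(w_c)-a_t$ |

Prizes will be placed at level $k(t)$, where $k(t)=4$ if $t\le2$ and $k(t)=1$ if $t\ge3$. Thus $|k(t)-t|\ge2$.

**Lemma 2** *For all levels $t,c$ and all $v\in[0,1]$:*

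1. *If $v$ has level $c$, then $H^t_c(v)\ge(\varphi(v)-a_t)^+$.*
2. *$H^t_c(v)\le v+K-a_t$.*
3. *If $v$ has level $t$, then $H^t_c(v)\le\varphi(v)-a_t$, with a gap of at least $\delta^3$ when $c=k(t)$.*
4. *The price is at least $w_c-r-3\delta$ and lies in $[-\delta,1]$.*

*Proof:* We take the four cases in turn.

(a) The function $\varphi$ vanishes at level $0$, and $a_t\le\varphi(w_t)\le K$. Also $k(t)\ne0$. All four claims follow.

(b) Claim 1 holds with equality. Claim 2 and the inequality in claim 3 follow from $\ell_c\le\varphi\le K$. If $c=k(t)$, then $c=1$ and $v\ge w_3$, so
$$\varphi(v)-\ell_1(v)\ge\ell_2(v)-\ell_1(v)\ge\delta^2(v-w_2)\ge\delta^3.$$
The price is nonnegative by convexity and is at most $y_cw_c$. Since $a_t\ge D(w_c)-2\delta$, Eq. (2) shows that it is at least
$$2w_cD'(w_c)-D(w_c)-\tfrac52\delta\ge w_c-r-\tfrac52\delta .$$

(c) Here $a_t>0$, so $K-a_t\ge\varphi(w_t)-a_t\ge D(w_t)+2\delta$. If $v$ has level $c$, then $H^t_c(v)\ge\delta\ge\varphi(v)-\varphi(w_c)>\varphi(v)-a_t$. Claim 2 follows from $H^t_c(v)\le v+\delta$. If $v$ has level $t$, then Eq. (1) gives
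$$H^t_c(v)\le D(v)+\delta\le D(w_t)+\tfrac32\delta\le\varphi(v)-a_t-\delta/2.$$
Claim 4 is immediate.

(d) Claim 1 holds because $\varphi$ has slopes below $1$ and $\varphi(w_c)\ge a_t$. Claim 2 holds because $\varphi(w_c)\le K$. The gap in claim 3 is at least $\delta^2(w_c-v)\ge0$, and $w_c-v\ge\delta$ if $c=k(t)$. The price lies in $[0,w_c]$ and is at least $w_c-K$. ∎

### 3.3 The Mechanism

Let $Z=3m^3$ and $[Z]=\{1,\dots,Z\}$. By richness, we can label the types of each agent $i$ as follows.

* Each nonzero type at level $0$ carries a *code* $(t,z)\in\{0,\dots,m-1\}\times[Z]$, and every code occurs.
* Each type at level $1$ or $4$ carries a *ticket* $(o,z)\in F_i\times[Z]$, and every ticket occurs at both levels.

Number the agents cyclically. A profile $s\in\Theta_{-i}$ is a *probe for $i$* if agent $i+1$ has a nonzero type at level $0$ and all remaining agents in $s$ have type zero. The code of the probe is the code of agent $i+1$.

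When $i$ faces a probe with code $(t,z)$, the other agents pay nothing, and the report of $i$ is treated as follows.

* If it has level $k(t)$ and carries a ticket $(o,z)$ with the same $z$, it *wins*. The outcome is $o$, and $i$ is paid $K-a_t$.
* Otherwise the menu with target $t$ applies.

When no agent faces a probe, the pay-your-value rule applies. If two agents face probes at once, then all reports have level $0$, and both prescriptions give $\emptyset$ with no payments. The mechanism is therefore well defined.

*Proof of Theorem 1:* Part 3 holds because nobody faces a probe at the profiles in question. Part 2 follows from Lemma 2(4) and $K\le2D(1)+\delta/2$.

For part 1, suppose $i$ faces a probe and reports at level $c$. The full surplus is at most $w_c+2\delta$. If the menu applies, Lemma 2(4) bounds the shortfall in revenue by $r+5\delta$. If the report wins, then $c\le4$ and the shortfall is at most $6\delta+K\le r+7\delta$.

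Now fix a type of agent $i$ with size $v$, and let
$$\rho=v+K-\varphi(v)\in[v,2].$$

If $s$ is not a probe for $i$, then $i$ receives no money whatever it reports, so $B_i\le v$. Its truthful payoff is nonnegative, and its truthful regret is at most $v\le\rho$.

Suppose $s$ is a probe with code $(t,z)$. A non-winning report at level $c$ earns at most $H^t_c(v)$, with equality if it is truthful. A winning report earns between $K-a_t$ and $v+K-a_t$. The upper value is attained by a ticket naming the agent's true favorite outcome. Lemma 2(1,2) therefore gives
$$B_i=v+K-a_t,\qquad U_i\ge(\varphi(v)-a_t)^+ .$$
So EPR holds, and the truthful regret is again at most $\rho$.

Finally, let $t$ be the level of $v$, and choose a probe $s_z$ with code $(t,z)$ for each $z\in[Z]$. By Lemma 2(3), a report outside level $k(t)$ has regret at least $\rho$ at every $s_z$. A report at level $k(t)$ wins at exactly one $s_z$ and has regret at least $\rho+\delta^3$ at the rest. Lemma 1 with $\gamma=\delta^3$ gives IC. ∎

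This mechanism can run a deficit. Hyafil and Boutilier also consider the *no deficit* constraint $\sum_ip_i\ge0$, which we can meet for digital goods.

**Proposition 1** *For an $m$-rich digital good environment with $n\ge3$ and $1\in\Theta_i$ for all $i$, parts 1 and 2 of Theorem 1 can be achieved with no deficit.*

*Proof:* Change the definition of a probe for $i$ by requiring that agent $i+2$ have value $1$. At a probe, serve that agent and charge it $1$, which covers any payment to $i$.

No profile gives probes to two agents $i\ne j$. If it did, the value of $i+1$ would lie in $(0,\delta)$, forcing $i+1\in\{j,j+1\}$ and hence $j=i+1$. Agent $i+2$ would then need both value $1$ and a value below $\delta$.

At each probe, surplus and revenue both rise by $1$. An agent still receives money only when it faces a probe. The rest of the proof is unchanged. ∎

## 4 A Matching Lower Bound

We now show that the tradeoff between regret and subsidy in Theorem 1 is the best possible.

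**Theorem 2** *Consider a digital good sold to $n$ agents, whose type spaces contain the grid $G=\{0,1/N,\dots,1\}$. Suppose an IC, EPR direct mechanism has revenue regret at most $r\in(0,1]$ and pays no agent more than $\kappa\in[0,\infty]$. Then*
$$2(1-\sqrt r)^2\le\min\{r,\kappa\}+2\sqrt{r/n}+\frac{3}{rN}.$$

The theorem also covers the partial revelation mechanisms of [6] with disjoint reports. Such a mechanism can be viewed as a direct one that is constant on each reported set, since duplicating a report changes no regret.

Let $\tau=1/N$. Write $x_i(b,s)$ for the probability that $i$ is served, and $\rho_i(v)$ for the max regret of truth-telling at value $v$. By EPR, each term of $\sum_j(v_j-p_j)\le r$ is nonnegative. Hence $p_i(b,s)\ge b-r$, or equivalently
$$b\,x_i(b,s)\ge b-r+U_i(b,s).\tag{3}$$
In particular, no agent is paid more than $r$. All regrets are therefore finite, and
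$$\rho_i(0)\le\min\{r,\kappa\}.\tag{4}$$
We show that $\rho_i(1)$ must be close to $1$ for some agent, and that IC limits how quickly $\rho_i$ can grow.

### 4.1 Regret of the Highest Type

**Lemma 3** $\max_i\rho_i(1)\ge1-2\sqrt{r/n}-\tau$.

*Proof:* Let $R=\max_i\rho_i(1)$, and let $b$ be the least grid point with $b\ge\sqrt{r/n}$. For every $i$ and $s$, EPR and the definition of $R$ give
$$1-p_i(1,s)\ge U_i(1,s)\ge(1-b)x_i(b,s)-R,$$
$$b-p_i(b,s)\ge b\,(1-x_i(b,s)).$$
Draw values independently, equal to $1$ with probability $b$ and to $b$ otherwise. Weighting the two inequalities by $b$ and $1-b$ gives $\mathbf E[v_i-p_i]\ge b(1-b-R)$. Summing over agents gives $r\ge nb(1-b-R)$. Thus $1-R\le b+r/(nb)\le2\sqrt{r/n}+\tau$. ∎

### 4.2 Growth of Regret

**Lemma 4** *For every agent, $\rho_i(1)\le\rho_i(0)+1-2D(1)+2\tau/r$.*

*Proof:* Drop the index $i$. Fix a grid point $v>0$, put $b=v-\tau$, and let
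$$\Delta=\tau-\rho(v)+\rho(b).$$
It suffices to prove
$$\Delta\ge2\big(D(v)-D(b)\big)-2\tau^2/r,\tag{5}$$
since summing over $v$ gives the lemma.

Fix $\varepsilon>0$. We claim that there is a finitely supported distribution over $s$ under which every report in $G$ has expected regret at least $\rho(v)-\varepsilon$ for type $v$. Otherwise, the convex hull of the vectors $(B(v,s)-\pi(v,b',s))_{b'\in G}$ would miss the open orthant in which all coordinates exceed $\rho(v)-\varepsilon$. A separating hyperplane would then give a lottery on $G$ with max regret at most $\rho(v)-\varepsilon$, contradicting IC.

Take expectations under this distribution, and set $A=\mathbf E[B(v,s)]-\rho(v)$. The claim says that
$$\mathbf E\big[U(b',s)+(v-b')x(b',s)\big]\le A+\varepsilon\qquad\text{for all }b'\in G.\tag{6}$$
The function $B(\cdot,s)$ is $1$-Lipschitz, so
$$U(b,s)\ge B(b,s)-\rho(b)\ge B(v,s)-\tau-\rho(b).$$
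Taking expectations, and then using Eq. (6) with $b'=b$, we get
$$\mathbf E[U(b,s)]\ge A-\Delta,\qquad \tau\,\mathbf E[x(b,s)]\le\Delta+\varepsilon.\tag{7}$$
Since $\varepsilon$ is arbitrary, $\Delta\ge0$. This proves Eq. (5) when $v\le r$.

Suppose $v>r$, and let $b'\le v$ be the least grid point with $b'\ge\sqrt{rv}$. Eq. (3) and EPR give $x(b',s)\ge1-r/b'$. By Eq. (6),
$$A+\varepsilon\ge(v-b')(1-r/b')=v+r-b'-rv/b'\ge D(v)-\tau.$$
Combining this with Eqs. (3), (7) and (2) yields
$$b\,\mathbf E[x(b,s)]\ge b-r+A-\Delta\ge2vD'(v)-2\tau-\varepsilon-\Delta .$$
Multiply by $\tau$, apply the second inequality in Eq. (7), and let $\varepsilon\to0$. The result is
$$v\Delta\ge2\tau vD'(v)-2\tau^2 .$$
Since $v>r$ and $D$ is convex, Eq. (5) follows. ∎

*Proof of Theorem 2:* Combine Lemmas 3 and 4 with Eq. (4), using $\tau\le\tau/r$. ∎

### 4.3 The Sharp Constant

For $\kappa\in(0,\infty]$, define
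$$r(\kappa)=\Big(1-\sqrt{\min\{\kappa,r^*\}/2}\Big)^2 .$$
Note that $r(\kappa)=r^*$ when $\kappa\ge r^*$.

**Corollary 1** *Let $\kappa>0$, and consider IC, EPR direct mechanisms that pay no agent more than $\kappa$.*

1. *In every scalable environment, the infimum of their revenue regret is at most $r(\kappa)$.*
2. *For the digital good with $\Theta_i=[0,1]$, this infimum tends to $r(\kappa)$ as $n\to\infty$, with or without the no deficit constraint. For every $n$ it is at least $r^*-1/(2\sqrt n)$.*

*Proof:* For the upper bounds, take $r$ slightly above $r(\kappa)$, so that $2(1-\sqrt r)^2<\kappa$. Apply Theorem 1 or Proposition 1 with $m$ large.

For the lower bounds, let $N\to\infty$ in Theorem 2. If $r\le1$ is achievable for infinitely many $n$, then $2(1-\sqrt r)^2\le\min\{r,\kappa\}$, which gives $r\ge r(\kappa)$.

For fixed $n$, suppose $r=q^2$ is achievable with $0<q<q^*=2-\sqrt2$. Then
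$$2\sqrt2\,(q^*-q)\le(q^*-q)(2+\sqrt2-q)=2(1-q)^2-q^2\le2q^*/\sqrt n .$$
Hence $r^*-r\le2q^*(q^*-q)\le\sqrt2\,r^*/\sqrt n<1/(2\sqrt n)$. ∎

## 5 Single-item Auctions

The auction experiments of [6] concern one item, two bidders and the no deficit constraint. Competition for a single item allows a smaller constant than $r^*$.

**Theorem 3** *For a single item, $n\ge2$ and $\Theta_i=[0,1]$, the infimum revenue regret of IC, EPR direct mechanisms lies in $[(3-\sqrt5)/8,\;3-2\sqrt2]$. This holds with or without the no deficit constraint.*

### 5.1 Proof of the Lower Bound

Suppose the revenue regret is at most $r=q^2$, with $0<r<1/4$. Fix an agent, and let $w$ be the highest value in $s$. EPR for the other agents gives
$$p(b,s)+w(1-x(b,s))\ge\max\{b,w\}-r .$$
Together with $p(b,s)\le b\,x(b,s)$, this implies
$$U(1,s)\le r,\qquad B(1,s)\le1-w+r,\qquad x(b,s)\ge1-\frac r{b-w}\ \text{ for }b>w .$$
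When $w=0$, type $1$ earns at least $(1-q)^2$ by reporting $q$. Hence $\rho(1)\ge1-2q$. We show that $\rho(1)\le4r$. Then $1-2q\le4q^2$, which gives $r\ge(3-\sqrt5)/8$.

Suppose instead that $\rho(1)=4r+2\eta$ with $\eta>0$. Call $s$ *critical* if the truthful regret of type $1$ at $s$ is at least $4r+\eta$. At a critical profile, with $d=1-w$,
$$0\le U(1,s)\le\min\{r,\;d-\eta-3r\}.$$
There, the report $1-2r$ earns at least $J(d)=2r\big(1-r/(d-2r)\big)$. On $[3r,1]$, the function $J$ is concave, with $J(3r)=0$, $J(4r)=r$ and $J'\ge2r^2$. Therefore
$$J(d)\ge J(d-\eta)+2r^2\eta\ge U(1,s)+2r^2\eta .$$

Now report $1-2r$ with probability $\eta/4$ and the truth otherwise. At critical profiles this lowers regret by at least $r^2\eta^2/2$. All regrets of type $1$ are at most $2$, so elsewhere the regret is at most $4r+3\eta/2$. This contradicts IC. ∎

### 5.2 Proof of the Upper Bound

Let $q=\sqrt2-1$ and $r=q^2=1-2q$, and define $D$ using this $r$. The *default offer* to a report $b$ has price $(b-r)^+$. Its probability is $(1-r/b)^+$ for $b\le q$ (zero at $b=0$), and $\min\{1,r+b\}$ for $b\ge q$.

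Write $\pi^\circ(v,b)$ for the payoff of this offer. The truthful payoff $U^\circ(v)$ equals $0$ on $[0,q]$, equals $(v-q)^2$ on $[q,2q]$, and equals $r$ on $[2q,1]$. We claim that
$$\pi^\circ(v,b)\le D(v)\le U^\circ(v)+r.\tag{8}$$
The first inequality is Eq. (1) for $b\le q$, and $\pi^\circ(v,b)$ is nonincreasing in $b$ for $b\ge q$. For the second, $D(v)\le r$ when $v\le4r$, and $D(v)\le D(1)=2r$ when $v\ge2q$. In between, since $4r-q>1/4$,
$$D(v)-r=v-2q\sqrt v\le v-4r\le4(v-4r)(4r-q)\le(v-q)^2 .$$

Use the levels of Section 3, and call level $m-1$ the *top*. Redefine $\varphi$ by $\varphi(0)=0$ and the slopes
$$y_c=c\delta^2/n\quad(c\le m-2),\qquad y_{m-1}=1/n .$$
Then $\varphi$ is convex and $\varphi\le\delta$. *Option $c$* gives the item with probability $y_c$ at price $y_cw_c-\varphi(w_c)\ge0$. For a value $v$ at level $t$, option $t$ is best and earns $\varphi(v)$. Any option with $|c-t|\ge2$ is worse by at least $\gamma=\delta^3/n$.

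Let $K=r+6\delta$ and $Z=3nm^3$. Set $k(t)=m-2$ for $t\le m-4$, and $k(t)=m-5$ otherwise. Label the top types with codes $(t,z)$, so that every code occurs. Label the types at levels $m-2$ and $m-5$ with tickets $z\in[Z]$, so that every ticket occurs at both levels.

A probe for $i$ is now a profile in which all other agents are at the top. Its code $(t,z)$ is that of agent $i+1$, and a report wins if it has level $k(t)$ and ticket $z$. With ties broken by index, the mechanism is as follows.

* If all reports are at the top, every agent receives option $m-1$.
* If only $i$ is below the top and its report wins, $i$ is paid $K$. The highest bidder buys the item at its bid.
* If only $i$ is below the top and its report does not win, $i$ receives the option $c$ of its level. The highest bidder receives its default offer, with probability and price both multiplied by $1-y_c$.
* Otherwise the highest bidder receives its default offer.

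Agents not mentioned receive and pay nothing. The mechanism is feasible and EPR, and it has no deficit because $K\le1-\delta$. In the four cases, the shortfall in revenue is at most $2\delta$, $K$, $r+\delta$ and $r$, respectively.

Fix a value $v$, and let $\rho=K-\varphi(v)\ge r+5\delta$. At a probe, $B=K$ and $U\ge\varphi(v)$, so the truthful regret is at most $\rho$.

At any other profile, let $w$ be the highest competing value. A report $b$ earns at most $\pi^\circ(v,b)^+$, and earns zero unless $b\ge w$. There are two cases.

* If $w\ge v-5\delta$, every report $b\ge w$ earns at most $U^\circ(b)+5\delta\le r+5\delta$.
* If $w<v-5\delta$, the truthful agent is the highest bidder and nobody else holds a ticket. It earns at least $U^\circ(v)-\delta$, so its regret is at most $r+\delta$ by Eq. (8).

In both cases the truthful regret is at most $\rho$.

Let $t$ be the level of $v$, and take one probe with code $(t,z)$ for each $z$. Reports outside level $k(t)$ have regret at least $\rho$ at all of them. Reports at level $k(t)$ have regret at least $\rho+\gamma$ at all but one. Lemma 1 gives IC. The revenue regret is at most $r+6\delta$, and we let $m\to\infty$. ∎

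This construction uses finitely many labels, so it also works on every sufficiently fine uniform grid of values.

## 6 Concluding Remarks

We have shown that $6-4\sqrt2$ is the sharp bound on the optimal revenue regret of direct mechanisms across all scalable environments. Minimax-regret equilibrium can thus remove a loss that grows linearly with the number of agents under dominant strategies. The reason is that an agent's incentives are determined by its worst-case profiles, and the designer can assign different worst-case profiles to different agents.

The results also give reason for caution about the solution concept. Our mechanisms are discontinuous, and they rely on agents attending to a thin set of profiles. As in [6], truth-telling is required to be an equilibrium, but it need not be the only one, nor an undominated strategy. Our lower bounds use the fact that every report is truthful for some type, and we make no claim about mechanisms with additional messages.

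Several questions remain. We have not found the exact single-item constant, or the exact digital good value for fixed $n$. It would also be useful to know how much of the gain survives if the mechanism must be Lipschitz in the reports, or if the revenue guarantee must hold in every equilibrium.
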